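# Quantile Recalibration Versus Clipped Affine Maps: A Sharp Three-Halves Law for Centered Gaussian Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Quantile Recalibration (AQR) adapts a network at test time by matching the quantiles of each neuron to their source values. Mehrbod et al. showed that its population error is zero when the corruption acts on every neuron as a strictly increasing function, while affine normalization can retain a bias. We ask how much of this advantage survives when the corruption acts on the input and the neurons are linearly dependent.

We study one linear layer with Gaussian source input, and allow every corruption with finite variance and atomless pre-activations. Suppose the neurons form mean-centered groups of size $n\ge3$. We prove that no monotone per-neuron map improves the mean squared error of a label-free clipped affine map by more than a factor $O(n^{3/2})$. The exponent is sharp. Moreover, every layer with unit-norm rows, rank $d$ and width $m>d$ admits a corruption on which AQR beats all clipped affine maps by a factor $\Omega((m/(m-d))^{3/2})$. Together, these results determine the smallest possible worst-case advantage, up to absolute constants, for $d<m\le 3d/2$.

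## 1. Introduction

Test-time normalization (TTN) corrects a distribution shift by restoring the mean and variance of each neuron [2, 3]. AQR restores the entire marginal distribution [1]. The analysis in [1] assumes that each corrupted pre-activation is a strictly increasing function of the clean one. AQR then inverts the corruption exactly, so its advantage over TTN is infinite whenever one of these functions is not affine.

An input corruption cannot choose these functions freely. If the clean pre-activations satisfy a linear relation imposed by the layer, so do the corrupted ones. Such relations exist whenever a layer is wider than its input. They are also created by the centering step of LayerNorm and GroupNorm, two architectures that AQR is designed to support.

We quantify the effect of these relations. Our baseline is an affine map followed by clipping, which is a piecewise linear map with at most two knots. Our contributions, all for one layer with Gaussian source input, are the following:

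- On centered groups of size $n\ge3$, every monotone recalibration has error at least $cn^{-3/2}$ times that of a clipped affine map computed from unlabeled marginals. The corruption need not be smooth, small or deterministic.
- For large $n$, an explicit corruption leaves every clipped affine map with constant error per neuron, while AQR has error $O(n^{-3/2})$ per neuron.
- No choice of unit-norm weights improves the exponent. On every layer of rank $d$ and width $m>d$, the advantage reaches order $(m/(m-d))^{3/2}$.

## 2. Related Work

AQR builds on the percentile maps of neuron editing [4]. Its finite-sample guarantee [1, Theorem 1] uses the same per-neuron corruption model as its population analysis. Piórczyński et al. [5] recently found empirically that more expressive feature corrections add little in multimodal language models.

The closest mathematical results concern post-nonlinear mixtures. Yang et al. [6] and Lyu and Fu [7] show, under nondegeneracy conditions, that smooth coordinatewise maps preserving a linear constraint are affine. The qualitative obstruction to exact nonlinear recovery is therefore known. Lyu and Fu also give an approximate version, which bounds second derivatives and assumes bounded derivatives up to order four. Christ's approximate Cauchy–Pexider lemma [8] needs no smoothness, but it treats three functions and errors in their values.

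In our problem, the error lies in the *arguments* of $n$ monotone functions that may have jumps. This changes the dependence on $n$: bi-Lipschitz quantile maps permit an advantage of only $O(n)$. We know of no earlier bound of order $n^{3/2}$ in either direction.

Our proofs use Huber's joint fit of regression and scale [9], Rosenthal's inequalities [10], and the reweighting lemma of Cohen et al. [11]. Our examples borrow an idea from the decoding of the lattice $A_n$ [12], where a sum is repaired by re-rounding the coordinates nearest to a threshold.

## 3. Analysis of a One-Layer Model

**Setting.** Let $X\sim N(0,I_d)$, and let $W\in\mathbb R^{m\times d}$ have rank $d$ and unit rows $w_i$. The source pre-activations are $A=WX$. Biases play no role, and we take the identity activation, which the model of [1] allows.

We call the layer **centered** if its rows split into groups such that distinct rows in a group of size $n$ have inner product $-1/(n-1)$. The pre-activations of such a group are distributed as
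$$\sqrt{n/(n-1)}\,(G_i-\bar G),\qquad i=1,\dots,n,$$
where the $G_i$ are independent standard Gaussians with average $\bar G$. This models the centering step of GroupNorm. It does not model the division by a per-sample standard deviation.

**Corruption model.** A corruption is any square-integrable random vector $Y\in\mathbb R^d$, jointly distributed with $X$, such that each coordinate of $B=WY$ has a continuous CDF $F_i$. As in [1], the error of a per-neuron map $T$ is
$$\mathrm{MSE}(T)=\sum_{i=1}^m\mathbb E\,(T_i(B_i)-A_i)^2 .$$

**Comparison of methods.** Population AQR is $T_i^{\rm AQR}=\Phi^{-1}\circ F_i$, where $\Phi$ is the standard normal CDF. A **clipped affine map** sends $y$ to the point of a closed interval, possibly unbounded, that is nearest to $\lambda y+\mu$, with $\lambda\ge0$. TTN is a special case.

Let $\mathrm{MSE}^{\rm clip}$ be the infimum of the error over these maps, chosen separately for each neuron. The **advantage** $\Gamma(W)\in[0,\infty]$ is the infimum of the finite constants $\Gamma$ for which
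$$\mathrm{MSE}^{\rm clip}\le\Gamma\cdot\mathrm{MSE}(T^{\rm AQR})\quad\text{for every corruption.}$$
Throughout, $c$ and $C$ denote positive absolute constants.

**Results.**

**Theorem 1 (Lower Bound for Monotone Recalibration).** *Let $W$ be centered, with group sizes between $3$ and $n$. For every corruption there is a clipped affine map $L$, determined by $F_1,\dots,F_m$, such that*
$$\mathrm{MSE}(T)\ \ge\ c\,n^{-3/2}\,\mathrm{MSE}(L)$$
*for every $T$ with nondecreasing components.*

The bound applies to any fitted monotone map evaluated on fresh test points, whatever the number of quantiles or samples used to fit it.

**Theorem 2 (Matching Examples).**

*(a) For a single centered group of sufficiently large size $n$, there is a deterministic corruption with $\mathrm{MSE}^{\rm clip}\ge cn$ and $\mathrm{MSE}(T^{\rm AQR})\le Cn^{-1/2}$.*

*(b) Every $W$ with unit rows, rank $d$ and width $m>d$ satisfies $\Gamma(W)\ge c\,(m/(m-d))^{3/2}$.*

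The proofs are in Appendices A and B.

**Corollary 3.** *For $d<m\le3d/2$, the infimum over $W\in\mathbb R^{m\times d}$ with rank $d$ and unit rows satisfies*
$$c\Big(\frac m{m-d}\Big)^{3/2}\le\ \inf_W\Gamma(W)\ \le C\Big(\frac m{m-d}\Big)^{3/2}.$$

*Proof.* The lower bound is Theorem 2(b). For the upper bound, split the neurons into $m-d$ centered groups of nearly equal size, lying in mutually orthogonal subspaces. The rank is $d$, and each size lies between $3$ and $\lceil m/(m-d)\rceil$. Apply Theorem 1. ∎

**Remark (group size).** For a single group of size two, $B_i=A_i^3$ is an input corruption that AQR inverts exactly. The condition $n\ge3$ is therefore necessary.

**Remark (clipping).** Plain TTN cannot replace $L$ in Theorem 1. Let $Y=RX$ on an independent event of probability $p$, and let $Y=X$ otherwise. As $R\to\infty$, the TTN error per neuron tends to $2-2\sqrt p$. Clipping at $\pm p^{-1/4}$ has error $O(\sqrt p)$ per neuron, uniformly in $R$.

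## 4. Conclusion

On a centered Gaussian layer with groups of size $n\ge3$, the worst-case gain from replacing two knots by the full quantile function has order exactly $n^{3/2}$. The extremal corruptions create jumps in the quantile functions. The linear constraints can then be repaired cheaply, by moving a few neurons across a nearby jump.

Our results concern reconstruction error in one layer and do not bound classification accuracy. Extending Theorem 1 to other weight matrices, or to the variance normalization in LayerNorm, remains open.

## Appendix A. Lower Bound for Centered Layers

**Setting and Notation.** Errors add over groups, so we consider one group of size $n\ge3$. Its rows sum to zero, which gives $\sum_iA_i=\sum_iB_i=0$. Let $G$ be a standard Gaussian, with density $\varphi$ and law $\gamma$. Put
$$Z_i=T_i^{\rm AQR}(B_i),\qquad g_i=F_i^{-1}\circ\Phi,\qquad D=|Z-A|,\qquad \mathcal E=\mathbb ED^2 .$$
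Each $Z_i$ is standard Gaussian, each $g_i$ is strictly increasing, and $B_i=g_i(Z_i)$ almost surely. We write $\mathrm{cl}_R$ for clipping to $[-R,R]$, and set $\psi=\mathrm{cl}_1$.

**Proof Strategy and Key Lemmas.** We fit lines with a common slope to the $g_i$. The sum of the residuals is nearly constant when evaluated at $Z$, but it must fluctuate when evaluated at $A$. Lemma 4 bounds how much the move from $A$ to $Z$ can change this sum. Lemma 5 controls rare large residuals.

**Lemma 1 (Reduction to AQR).** *On any layer, $\mathrm{MSE}(T^{\rm AQR})\le4\,\mathrm{MSE}(T)$ for every $T$ with nondecreasing components.*

*Proof.* Both $Z_i$ and $T_i(B_i)$ are nondecreasing functions of $B_i$, so they are optimally coupled for the quadratic cost. Since $Z_i$ and $A_i$ have the same law, $\|Z_i-T_i(B_i)\|_2\le\|A_i-T_i(B_i)\|_2$. Apply the triangle inequality. ∎

**Lemma 2 (Variance of a Sum).** *Let $f_i\in L^2(\gamma)$ and $v=\sum_i\mathbb Ef_i(G)^2$. Then $\operatorname{Var}\sum_if_i(A_i)\le\frac32v$. If every $\mathbb Ef_i(G)=0$ and $\sum_i\mathbb E[Gf_i(G)]=0$, then this variance is at least $\frac34v$.*

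*Proof.* Let $a\in\mathbb R^n$ collect the normalized Hermite coefficients of degree $k\ge1$. By Mehler's formula, this degree contributes
$$(1-t)|a|^2+t\Big(\sum_ia_i\Big)^2,\qquad t=\Big(\frac{-1}{n-1}\Big)^k .$$
The eigenvalues of this form are $1-t$ and $1+(n-1)t$. For $k\ge2$, both lie in $[3/4,3/2]$. For $k=1$, they are $n/(n-1)$ and $0$. The kernel consists of the constant vectors, and the last hypothesis makes $a$ orthogonal to it. ∎

**Lemma 3 (Decoupling).** *Let $1\le|J|\le4n/5$, and let $\mathbb E_\otimes$ denote expectation with the $A_j$ replaced by independent standard Gaussians. For every $F\ge0$,*
$$\mathbb EF(A_J)\le C\big(\mathbb E_\otimes F(A_J)^{5/3}\big)^{3/5}.$$

*Proof.* The covariance of $A_J$ has eigenvalue $n/(n-1)$ with multiplicity $|J|-1$. Its remaining eigenvalue is $(n-|J|)/(n-1)\in[1/5,1]$.

The density of $N(0,\lambda)$ relative to $\gamma$ has $5/2$-th moment $\lambda^{-3/4}(5/2-3\lambda/2)^{-1/2}$. The corresponding moment for $A_J$ is therefore at most
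$$5^{3/4}\Big(1-\frac3{2(n-1)}\Big)^{-(n-1)/2}\le C.$$
Apply Hölder's inequality. ∎

**Lemma 4 (Envelope Bound).** *Let $f:\mathbb R\to[-1,1]$ be such that $f(x)+\Lambda x$ is nondecreasing, where $\Lambda\ge0$. Put $s=\|f(G)\|_2$. For $K>0$ and $0<\eta\le1$, define*
$$\omega(a)=\sup_{|z-a|<\eta}\big\{|f(z)-f(a)|-K(z-a)^2\big\}.$$
*Then $\mathbb E\,\omega(G)\le CK^{-1/2}s^{1/2}(s+\Lambda)$.*

*Proof.* If $s=0$, then $f\equiv0$. Otherwise, first suppose that $f$ is smooth with bounded derivative. Define the probability density
$$\pi(\lambda)=(4s)^{-1}(1+|\lambda|/s)^{-3/2}.$$
Let $d_\lambda(a)$ be the distance from $a$ to $f^{-1}(\lambda)$, and let $t_\lambda=\min\{1,(K\pi(\lambda))^{-1/2}\}$. For $t=|z-a|<1$, the intermediate value theorem gives
$$|f(z)-f(a)|-Kt^2\le\int\big(\mathbf 1\{d_\lambda(a)\le t\}-Kt^2\pi(\lambda)\big)\,d\lambda\le\int\mathbf 1\{d_\lambda(a)<t_\lambda\}\,d\lambda .$$

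Put $\bar\varphi(x)=2\varphi(x)\cosh x$, so that $\varphi(y)\le\bar\varphi(x)$ whenever $|x-y|\le1$. A union bound and the one-dimensional area formula give
$$\mathbb E\,\omega(G)\le\int2t_\lambda\sum_{x:f(x)=\lambda}\bar\varphi(x)\,d\lambda\le4\sqrt{s/K}\int(1+|f|/s)^{3/4}\,|f'|\,\bar\varphi\,dx .$$

Let $\Psi(u)=\int_0^u(1+|\lambda|/s)^{3/4}d\lambda$, so that $|\Psi(u)|\le s(1+|u|/s)^{7/4}$. Use $|f'|\le f'+2\Lambda$ and integrate $(\Psi\circ f)'\bar\varphi$ by parts. The last integral is then at most
$$s\int(1+|f|/s)^{7/4}|\bar\varphi'|+2\Lambda\int(1+|f|/s)^{3/4}\bar\varphi\ \le\ C(s+\Lambda).$$
The final step is Hölder's inequality. Indeed, $\mathbb E(1+|f(G)|/s)^2\le4$, and both $\bar\varphi/\varphi$ and $\bar\varphi'/\varphi$ have all Gaussian moments.

For general $f$, each value lies between the two one-sided limits. The supremum defining $\omega$ may therefore be restricted to a countable dense set of continuity points. Mollification preserves the hypotheses and converges at continuity points. Hence, almost everywhere, $\omega$ is at most the lower limit of the mollified envelopes. Fatou's lemma finishes the proof. ∎

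**Lemma 5 (Isolated Outliers).** *Let $0<\theta\le1/5$, $h>0$, and*
$$\eta=\eta_h=\theta\min\{n^{-1/4},\,hn^{-3/4}\}.$$
*Let $f_i:\mathbb R\to[-1,1]$ be such that $f_i(x)+x/h$ is nondecreasing. Suppose that*
$$v:=\sum_i\mathbb Ef_i(G)^2\le1,\qquad\sum_i|\mathbb Ef_i(G)|\le1/100.$$
*Put $f_i^*(a)=\sup_{|z-a|<\eta}|f_i(z)|$, $\Sigma=\sum_if_i(A_i)$ and $N^*=\#\{i:f_i^*(A_i)=1\}$. There are a random variable $\Omega\ge0$ and an event $H$ with the following properties.*

*(a) $\mathbb E\Omega\le C\sqrt\theta$, and $\sum_i|f_i(z_i)-f_i(A_i)|\le\Omega+\theta$ whenever $|z-A|<\eta$.*

*(b) $\mathbb E\Sigma^4\le C$ and $\mathbb E[(1+\Sigma^2+N^*)\mathbf 1_H]\le Cv^{11/10}$.*

*(c) Outside $H$ we have $N^*\le1$. If also $f_i^*(A_i)=1$, then $|\sum_{j\ne i}f_j(z_j)|\le1/2$ whenever $|z-A|<\eta$.*

*Proof.* Let $\omega_i$ be the envelope of $f_i$ with $K=\theta/\eta^2$, and set $\Omega=\sum_i\omega_i(A_i)$. Write $s_i=\|f_i(G)\|_2$. Lemma 4 and Hölder's inequality give
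$$\mathbb E\Omega\le\frac{C\eta}{\sqrt\theta}\sum_i\Big(s_i^{3/2}+\frac{s_i^{1/2}}h\Big)\le\frac{C\eta}{\sqrt\theta}\Big(n^{1/4}v^{3/4}+\frac{n^{3/4}v^{1/4}}h\Big)\le C\sqrt\theta\,v^{1/4}.\tag{1}$$
The second assertion of (a) follows from the definition of $\omega_i$.

We next show that
$$\sum_i\mathbb Ef_i^*(G)^3\le Cv^{19/20}.\tag{2}$$
Suppose $f_i(z)=\lambda>0$. Since $\eta\le h$, we have $f_i\ge\lambda/2$ on $[z,z+\lambda\eta/2]$. Negative values persist to the left in the same way. Thus
$$f_i^*(a)^3\le\frac8\eta\int_{-2\eta}^{2\eta}f_i(a+t)^2\,dt .$$
Take $\tau=1/(20\log n)\le1/20$. For $|t|\le2\eta\le n^{-1/4}$, Hölder's inequality and $|f_i|\le1$ give
$$\mathbb Ef_i(G+t)^2=\mathbb E\big[f_i(G)^2e^{tG-t^2/2}\big]\le s_i^{2(1-\tau)}e^{t^2/(2\tau)}\le Cs_i^{2(1-\tau)} .$$
Finally, $\sum_is_i^{2(1-\tau)}\le n^\tau v^{1-\tau}\le Cv^{19/20}$. This proves (2).

Split the indices into three blocks whose sizes differ by at most one. Any two blocks together contain at most $4n/5$ indices. For an index $i$ and a block $J$, let $E_{i,J}$ be the event that at least one of the following holds:
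$$f_j^*(A_j)=1\ \text{ for some }j\in J\setminus\{i\},\qquad\Big|\sum_{j\in J\setminus\{i\}}f_j(A_j)\Big|>\frac1{20},\qquad\sum_{j\in J\setminus\{i\}}\omega_j(A_j)>\frac1{20}.$$

Under the product law, each has probability at most $Cv^{19/20}$. For the first, use (2). For the second, use Chebyshev's inequality and the bound on the means. For the third, use Rosenthal's inequality for independent nonnegative variables,
$$\mathbb E_\otimes\Big(\sum_j\omega_j\Big)^4\le C\Big(\sum_j\mathbb E\omega_j\Big)^4+C\sum_j\mathbb E\omega_j^4,$$
together with (1), (2) and $\omega_j\le2f_j^*\le2$.

For blocks $J$ and $J'$, possibly equal, let
$$H_{J',J}=\bigcup_{i\in J'}\big(\{f_i^*(A_i)=1\}\cap E_{i,J}\big).$$
Under the product law, $E_{i,J}$ is independent of $A_i$. By (2), $H_{J',J}$ therefore has product probability at most $Cv^{19/10}$. It depends only on the coordinates in $J\cup J'$, so Lemma 3 applies. The union $H$ of these nine events satisfies $\mathbb P(H)\le Cv^{57/50}$. Property (c) follows from the definition of $H$, since $6/20+\theta\le1/2$.

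Under the product law, Rosenthal's inequalities bound every fixed moment of each block's contribution to $\Sigma$ and $N^*$. By Lemma 3, every fixed moment of $\Sigma$ and $N^*$ is also bounded under the true law. Hölder's inequality now gives
$$\mathbb E[(1+\Sigma^2+N^*)\mathbf 1_H]\le C\,\mathbb P(H)^{55/57}\le Cv^{11/10}.\qquad∎$$

**Intuition.** The factor $n^{3/4}$ in (1) produces the exponent in Theorem 1. Part (b) says that cancelling one large residual requires a second rare event.

**Lemma 6 (Clipping).** *Let $g$ be nondecreasing, and let $e=\mathbb E\min\{(g(G)-G)^2,1\}$. There is $R\in[0,\infty]$, determined by $e$, such that $\mathbb E(\mathrm{cl}_R(g(G))-G)^2\le Ce$.*

*Proof.* Take $R=\infty$ if $e=0$, and $R=0$ if $2e>\gamma([0,1])$. Otherwise choose $R\ge0$ with $\gamma([R,R+1])=2e$.

Every unit interval in $[-R-1,R+1]$ has mass at least $2e$, so it contains a point where $|g(x)-x|<1$. By monotonicity, $|g(x)-x|\le2$ on $[-R,R]$. This range therefore contributes at most $4e$.

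For $x>R$, the clipped value lies in $[R-2,R]$. Since $\gamma([R+k,R+k+1])\le2e\exp(-k^2/2)$, the right tail contributes at most $2e\sum_{k\ge0}(k+3)^2\exp(-k^2/2)$. The left tail is symmetric. ∎

**Proof of Theorem 1.** We use two small absolute constants. First $v_0\le1/100$ is chosen, and then $\theta\le v_0/2$. In Steps 1–4, the constants $C$ do not depend on these choices.

**Step 1: A Robust Affine Fit.** Write $r_i(x)=g_i(x)-\beta x-b_i$. Over $\beta\in\mathbb R$, $(b_i)\in\mathbb R^n$ and $S\ge0$, minimize Huber's convex objective
$$\sum_i\mathbb E\max_{|t|\le1}\Big\{t\,r_i(G)-\frac{St^2}2\Big\}+\frac{v_0S}2 .$$
The objective is continuous and is at least $\sqrt{v_0/(2n)}\sum_i\mathbb E|r_i(G)|+v_0S/4$. It is therefore coercive. We take its minimizer of least norm, which depends only on the marginals.

If $S>0$, the first-order conditions are
$$\mathbb E\psi(r_i(G)/S)=0\ \ \text{for all }i,\qquad\sum_i\mathbb E\big[G\,\psi(r_i(G)/S)\big]=0,\qquad\sum_i\mathbb E\psi(r_i(G)/S)^2=v_0.\tag{3}$$
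If $S=0$, the right derivative in $S$ gives $\sum_i\mathbb P(r_i(G)\ne0)\le v_0$.

In both cases $\beta>0$. If $S>0$ and $\beta\le0$, the functions $\psi(r_i/S)$ are nondecreasing. The first two conditions in (3) then force them to vanish, contradicting the third. If $S=0$, the strictly increasing function $g_i$ equals $\beta x+b_i$ on a set of positive measure.

Dividing $B$, $g_i$, $b_i$, $r_i$ and $S$ by $\beta$, we may assume that $\beta=1$. With $b=\sum_ib_i$, the zero-sum constraints give
$$\Big|\sum_ir_i(Z_i)+b\Big|=\Big|\sum_i(Z_i-A_i)\Big|\le\sqrt n\,D.\tag{4}$$

For $h\ge S$ with $h>0$, put $f_i=\psi(r_i/h)$ and $v(h)=\sum_i\mathbb Ef_i(G)^2$. Then $f_i(x)+x/h$ is nondecreasing, and $v(h)\le v_0$. Moreover, $\mathrm{cl}_h(r_i)$ differs from the mean-zero function $\mathrm{cl}_S(r_i)$ by at most $h\mathbf 1\{|r_i|>S\}$. Hence $\sum_i|\mathbb Ef_i(G)|\le v_0$. Lemma 5 thus applies at every such scale $h$, and we use its notation.

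**Step 2: The Constraint at One Scale.** Suppose that $\mathbb P(D\ge\eta_h)\le\theta$. We claim that, on $\{D<\eta_h\}\setminus H$,
$$\max_i|r_i(Z_i)|<h\qquad\text{and}\qquad|\Sigma+b/h|\le\Omega+2\theta.\tag{5}$$

When $D<\eta_h$, the first assertion implies the second. This follows from (4), Lemma 5(a) and $\sqrt n\,\eta_h/h\le\theta$. The event that $D<\eta_h$ and the first assertion holds has probability at least $1-\theta-v_0\ge1/2$. Integrating over it and using Lemma 2, we get
$$|b|/h\le2\,\mathbb E(|\Sigma|+\Omega)+2\theta\le C(\sqrt{v_0}+\sqrt\theta)\le1/4 .$$

Now suppose that $|r_i(Z_i)|\ge h$ at a point of $\{D<\eta_h\}\setminus H$. Then $f_i^*(A_i)=1$. By Lemma 5(c), no other residual is clipped, and the other residuals sum to at most $h/2$ in absolute value. The left side of (4) is thus at least $h/4$. Its right side is at most $\theta h<h/4$. This contradiction proves (5).

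**Step 3: Bounding the Fitted Scale.** Suppose that $S>0$ and $\mathbb P(D\ge\eta_S)\le\theta$. Take $h=S$ and put $\Delta=|\Sigma+b/S|$. By (3) and Lemma 2, $\mathbb E\Delta^2\ge3v_0/4$. By Lemma 5(b) and Step 2, $\mathbb E\Delta^4\le C$.

We bound $\mathbb E\Delta^2$ on three events:

- The contribution of $H$ is at most $Cv_0^{11/10}$, by Lemma 5(b).
- The contribution of $\{D\ge\eta_S\}$ is at most $C\sqrt\theta$, by Cauchy–Schwarz.
- On the remaining event, (5) holds. Its contribution is at most $(\mathbb E\Omega+2\theta)^{1/2}(\mathbb E\Delta^3)^{1/2}\le C\theta^{1/4}$.

Thus $3v_0/4\le Cv_0^{11/10}+C\theta^{1/4}$. This is false when $v_0$, and then $\theta$, are small enough. So if $S>0$, we have $\mathbb P(D\ge\eta_S)>\theta$, and hence
$$\mathcal E>\theta\eta_S^2=\theta^3\min\{n^{-1/2},\,S^2n^{-3/2}\}.$$
Consequently, for every value of $S$,
$$\mathcal E\le\theta^3n^{-1/2}\quad\Longrightarrow\quad S^2\le\theta^{-3}n^{3/2}\mathcal E.\tag{6}$$

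**Step 4: Summing over Scales.** Let $V(h)=\sum_i\mathbb E\min\{r_i(G)^2,h^2\}=h^2v(h)$. We show that
$$V(1)\le\theta^{-3}n^{3/2}\mathcal E.\tag{7}$$
If $\mathcal E>\theta^3n^{-1/2}$, this follows from $V(1)\le n$.

Otherwise, take any $h_0>0$ with $h_0^2\ge\theta^{-3}n^{3/2}\mathcal E$. By (6), $h_0\ge S$, so $V(h_0)\le v_0h_0^2$. It suffices to prove $V(1)\le3v_0h_0^2$. This is immediate if $h_0\ge1$, so assume $h_0<1$.

For $h\in[h_0,1]$, we have $\eta_h=\theta hn^{-3/4}$, and Markov's inequality gives $\mathbb P(D\ge\eta_h)\le\theta$. Any index with $|r_i(Z_i)|\ge h$ and $|Z_i-A_i|<\eta_h$ is counted by $N^*$. Therefore (5) and Lemma 5(c) imply
$$\#\{i:|r_i(Z_i)|\ge h\}\le\#\{i:|Z_i-A_i|\ge\eta_h\}+\mathbf 1\{D\ge\eta_h\}+N^*\mathbf 1_H .$$
Take expectations, recalling that $Z_i\sim\gamma$, and integrate against $2h\,dh$. For $h_1\in[h_0,1]$, this gives
$$V(h_1)\le V(h_0)+2\theta^{-2}n^{3/2}\mathcal E+C\int_{h_0}^{h_1}h\,v(h)^{11/10}\,dh .$$

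The first two terms total at most $2v_0h_0^2$. As long as $V\le3v_0h_0^2$ on $[h_0,h_1]$, the last term is at most
$$Cv_0^{11/10}h_0^{11/5}\int_{h_0}^\infty h^{-6/5}\,dh=5Cv_0^{11/10}h_0^2<v_0h_0^2,$$
provided $v_0$ is small enough. The continuous function $V$ therefore never reaches $3v_0h_0^2$ on $[h_0,1]$. This proves (7).

**Step 5: Clipping.** Apply Lemma 6 to $g_i-b_i$ to obtain levels $R_i$. In the original units, set
$$L_i(y)=\mathrm{cl}_{R_i}\big((y-b_i)/\beta\big).$$
These maps depend only on the marginals. By (7),
$$\mathrm{MSE}(L)\le2\sum_i\mathbb E(L_i(B_i)-Z_i)^2+2\mathcal E\le CV(1)+2\mathcal E\le Cn^{3/2}\mathcal E .$$
Lemma 1 completes the proof. ∎

**Comparison with Lipschitz Quantile Maps.** Suppose that all difference quotients of the $g_i$ lie in $[1/\Lambda,\Lambda]$. Fit lines with a common slope by least squares. That slope is $\frac1n\sum_i\mathbb Eg_i'(G)\ge1/\Lambda$, and Lemma 2 gives
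$$\tfrac34\sum_i\mathbb Er_i(G)^2\le\mathbb E\Big(\sum_i\big(g_i(A_i)-g_i(Z_i)\big)\Big)^2\le\Lambda^2n\,\mathcal E .$$
The advantage on such corruptions is therefore $O(\Lambda^4n)$.

## Appendix B. Matching Examples

### B.1 A Corruption with Constant Affine Bias

**Proof of Theorem 2(a).** Let $M$ be the median of $A_1,\dots,A_n$, taken as the midpoint of the two middle values when $n$ is even. With $\operatorname{sign}0=0$, define
$$B_i=A_i+\operatorname{sign}(A_i-M).$$
These coordinates sum to zero almost surely, so $B=WY$ for some function $Y$ of $X$. They are atomless because $B_i-A_i$ takes only three values.

**Step 1: The Error of AQR.** Let $T_i(y)=\operatorname{sign}(y)(|y|-1)_+$. Call $i$ *exceptional* if $\operatorname{sign}(A_i-M)\ne\operatorname{sign}A_i$. For every other index, $T_i(B_i)=A_i$. For an exceptional index, $A_i$ lies between $0$ and $M$, and $T_i(B_i)$ lies between $0$ and $A_i$. Its error is thus at most $|M|$.

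All exceptional signs change in the same direction, so their number $N$ is at most $|\sum_i\operatorname{sign}A_i|$. The signs of the $A_i$ are negatively correlated, which gives $\mathbb EN^2\le n$.

Write $M=\sqrt{n/(n-1)}\,(M_G-\bar G)$, where $M_G$ is the median of $n$ independent standard Gaussians. The binomial Chernoff bound gives, for $t\ge0$,
$$\mathbb P(M_G>t)\le\big(4\Phi(t)\Phi(-t)\big)^{n/2}\le e^{-cnt^2}.$$
Hence $\mathbb EM^4\le Cn^{-2}$. By Lemma 1 and Cauchy–Schwarz,
$$\mathrm{MSE}(T^{\rm AQR})\le4\,\mathbb E[NM^2]\le Cn^{-1/2}.$$

**Step 2: The Error of Clipped Affine Maps.** Let
$$c_0=\inf_L\ \mathbb E\min\big\{1,(L(G+\operatorname{sign}G)-G)^2\big\},$$
where $L$ ranges over scalar clipped affine maps.

Suppose that $c_0=0$. By monotonicity, a minimizing sequence converges to $y-\operatorname{sign}y$ at every point with $|y|>1$. Its values at $\pm3$ and $\pm4$ show that it is eventually affine on $[-3,3]$. But the limit points $(-3,-2)$, $(2,1)$ and $(3,2)$ are not collinear. Thus $c_0>0$, and
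$$\mathrm{MSE}^{\rm clip}\ge c_0n-\mathbb EN\ge c_0n-\sqrt n.\qquad∎$$

### B.2 Arbitrary Weights

We use the following result [11, Lemma 1]. For every $U\in\mathbb R^{m\times k}$ and $\alpha>0$, there are weights $t_i\in[0,1]$, at most $k/\alpha$ of which differ from $1$, with this property: the orthogonal projection $Q$ onto the column space of $\operatorname{diag}(t)U$ satisfies $Q_{ii}\le\alpha$ for all $i$.

**Proof of Theorem 2(b).** Put $k=m-d$ and $\alpha=2k/m$. Adding independent standard Gaussian noise to $X$ leaves every per-neuron map with error at least $1/2$ per neuron, while AQR has error $2-\sqrt2$. Thus $\Gamma(W)\ge1/2$, and we may assume that $\alpha$ is below a small absolute constant.

**Step 1: Construction.** Let the columns of $U$ span the orthogonal complement of the column space of $W$, and take $t$ and $Q$ as above. At least $m/2$ weights equal $1$. If $Q\xi=0$, then $\operatorname{diag}(t)\xi$ lies in the column space of $W$. The rows and columns of $Q$ with $t_i=0$ vanish, and we omit these indices from the auxiliary vectors below.

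Choose $\ell_i\in[1,2]$ so that $\sum_i\nu_iw_i/(t_i\ell_i)\ne0$ for every nonzero integer vector $\nu$. Almost every choice has this property. For $\delta>0$, set $p_i=\delta t_i\ell_i$ and $\vartheta_i=A_i/p_i$. We call the fractional part $\{\vartheta_i\}$ the $i$-th phase. Define
$$x_i=\ell_i\Big(\frac14-\frac{\{\vartheta_i\}}2\Big),\qquad u_i=\sum_{j\ne i}Q_{ij}x_j,\qquad\zeta_i=\frac{\ell_i}2\Big(\lfloor\vartheta_i\rfloor-\Big\lfloor\vartheta_i-\frac{2u_i}{\ell_i}\Big\rfloor\Big).$$
Put $y=x-\zeta$ and $\xi=(I-Q)y$. With an independent copy $A'$ of $A$, let
$$B_i=A_i+\delta t_i\xi_i+\delta^2A_i',$$
where the middle term is zero if $t_i=0$. The vector $B$ lies in the column space of $W$, and the last term makes its coordinates atomless. It is therefore a corruption.

As $\delta\to0$, the phases converge in law, jointly with $X$, to independent uniform variables that are independent of $X$. Indeed, every joint Fourier coefficient with a nonzero phase frequency $\nu$ tends to zero, by the choice of the $\ell_i$. All the auxiliary vectors are bounded, almost everywhere continuous functions of the phases. In Step 2 we compute under this limiting law.

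**Step 2: Moment Bounds.** The $x_i$ are independent and centered, with $|x_i|\le1/2$ and $\operatorname{Var}x_i\ge1/48$. Since $\sum_jQ_{ij}^2=Q_{ii}\le\alpha$, Hoeffding's inequality gives $\mathbb E|u_i|^q\le C\alpha^{q/2}$ for $q=1,2,3$.

Given the other phases, $2\zeta_i/\ell_i$ is the unbiased random rounding of $2u_i/\ell_i$ to an adjacent integer. Thus $\zeta_i\ne0$ has conditional probability at most $2|u_i|$. Also, $e_i=\zeta_i-u_i$ has conditional mean zero and conditional variance at most $|u_i|$. Hence
$$\mathbb E[u_i^2\mathbf 1\{\zeta_i\ne0\}]\le C\alpha^{3/2},\qquad\mathbb Ee_i^2+\mathbb E\zeta_i^2\le C\sqrt\alpha.\tag{8}$$

For $i\ne j$, let $e_i^{(j)}$ be $e_i$ computed with $x_j$ replaced by zero. It does not depend on phase $j$, and it has mean zero in phase $i$. Expanding the product therefore shows that
$$\mathbb E[e_ie_j]=\mathbb E\big[(e_i-e_i^{(j)})(e_j-e_j^{(i)})\big].$$

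Condition on all phases except $i$ and $j$. Removing $x_j$ shifts the argument of the second floor in $\zeta_i$ by at most $|Q_{ij}|\le1$. So
$$|e_i-e_i^{(j)}|\le|Q_{ij}|/2+\mathbf 1\big\{\{\vartheta_i\}\in I_i\big\},$$
where the set $I_i$ is fixed by the conditioning and has measure at most $2|Q_{ij}|$. The same holds with $i$ and $j$ exchanged. The two bounds are conditionally independent, so $|\mathbb E[e_ie_j]|\le7Q_{ij}^2$.

By (8), the covariance matrix of $e$ has absolute row sums, and hence operator norm, at most $C\sqrt\alpha$. Let $Q^{\rm diag}$ be the diagonal part of $Q$. Since $u=Qx-Q^{\rm diag}x$, we have $Qy=QQ^{\rm diag}x-Qe$. It follows that
$$\mathbb E(Qy)_i^2\le2\alpha^3+C\sqrt\alpha\,Q_{ii}\le C\alpha^{3/2}.\tag{9}$$
Finally, $\xi_i=x_i-\zeta_i-(Qy)_i$, so for small $\alpha$,
$$\sqrt{\operatorname{Var}\xi_i}\ge48^{-1/2}-C\alpha^{1/4}\ge1/8.\tag{10}$$

**Step 3: The Error of AQR.** The staircase $\sigma(s)=s/2+\lfloor s\rfloor/2+1/4$ has a nondecreasing, $2$-Lipschitz generalized inverse. Let $T_i(z)=p_i\sigma^{-1}(z/p_i)$, and let $T_i$ be the identity if $t_i=0$.

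With $\vartheta_i'=\vartheta_i-2u_i/\ell_i$, the definitions give
$$\frac{A_i+\delta t_iy_i}{p_i}=\frac{\vartheta_i}2+\frac{\lfloor\vartheta_i'\rfloor}2+\frac14 .$$
This number lies between $\sigma(\vartheta_i)$ and $\sigma(\vartheta_i')$. It equals $\sigma(\vartheta_i)$ when $\zeta_i=0$. Therefore
$$|T_i(B_i)-A_i|\le2\delta\big(|u_i|\mathbf 1\{\zeta_i\ne0\}+|(Qy)_i|+\delta|A_i'|\big).$$
By (8), (9) and Lemma 1,
$$\limsup_{\delta\to0}\ \delta^{-2}\,\mathrm{MSE}(T^{\rm AQR})\le Cm\alpha^{3/2}.\tag{11}$$

**Step 4: The Error of Clipped Affine Maps.** Fix $i$ with $t_i=1$. Suppose that, along a sequence $\delta\to0$, clipped affine maps $L_\delta$ satisfy $\mathbb E(L_\delta(B_i)-A_i)^2\le\delta^2/100$.

Since $A_i$ is Gaussian, the clipping intervals must exhaust $\mathbb R$, and clipping is inactive with probability tending to one. On that event,
$$\frac{L_\delta(B_i)-A_i}\delta=\lambda_\delta B_i+\mu_\delta+\xi_i+\delta A_i'$$
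for some constants $\lambda_\delta$ and $\mu_\delta$. The left side is tight, $\xi_i$ is bounded, and $B_i$ converges to the atomless variable $A_i$. Hence $(\lambda_\delta,\mu_\delta)$ is bounded, and it has a subsequential limit $(\lambda,\mu)$.

Under the limiting law, $\xi_i$ is independent of $A_i$. Fatou's lemma and (10) give
$$\frac1{100}\ge\mathbb E(\lambda A_i+\mu+\xi_i)^2\ge\operatorname{Var}\xi_i\ge\frac1{64},$$
which is a contradiction.

At least $m/2$ indices have $t_i=1$, so $\mathrm{MSE}^{\rm clip}\ge m\delta^2/200$ for all small $\delta$. Comparing this with (11) yields $\Gamma(W)\ge c\,\alpha^{-3/2}$. ∎
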